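\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{thme}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}

\title{The Exact Asymptotic Trade-off between Accuracy and Events\\ in Boundary Control of the One-phase Stefan Problem\\ with Noisy Interface Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately, and with how few control updates, the interface of the one-dimensional one-phase Stefan problem can be driven to a setpoint when its position and velocity are measured in white noise. The physical parameters are known, the initial state is not, and the heat flux is nonnegative and constant between events. Let $\sigma$ be the intensity of the position noise, and let $C$ be the upper limit of the interface error divided by $\sigma\sqrt{2\ln\ln t/t}$. For every controller and almost every initial energy, almost every convergent trajectory has $C\geq2$. If asymptotically at most $\log_r t$ events occur up to time $t$, then $C\geq 1+g(r)$ for an explicit algebraic function $g$. An observer-based event-trigger with a minimal dwell-time and no velocity measurement comes arbitrarily close to this constant. It does so without overshoot, with any prescribed probability less than one, from every initial state whose energy is below that of the setpoint. Sampled-data and self-triggered controllers obey the strictly larger lower bound $2\sqrt r$. In the same sense, the optimal number of events for a slower rate $t^{-p+o(1)}$, $0<p<1/2$, is asymptotic to $\ln\ln t/\ln\frac1{2p}$, and it is exactly twice as large for sampled-data and self-triggered controllers.
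\end{abstract}

\section{Introduction}

The one-phase Stefan problem describes melting by a heat equation whose spatial domain grows according to an ordinary differential equation. It is the basic model for the control of phase change in casting, additive manufacturing, and thermal storage \citep{KK20}. When the only actuator is a heater, the process is irreversible. Heat that has entered cannot be withdrawn, and an interface that passes its setpoint never comes back.

Feedback laws built on the enthalpy go back to \citet{PBT12}. Backstepping state feedback and output feedback laws, which converge exponentially while keeping the heat flux positive, are given by \citet{KDK19}. Recent work extends this approach to interface dynamics of higher order \citep{KK25,KK26}.

For digital implementation, \citet{KKK21} apply the state feedback in a \textit{Zero-Order-Hold (ZOH)} fashion on an aperiodic schedule. Event-triggered versions are obtained by \citet{RD22b} and, with actuator dynamics, by \citet{KDeK22}. The starting point of this paper is the work of \citet{RD22a}. They combine a backstepping observer, driven by the position and velocity of the interface, with a dynamic event-trigger, and prove a minimal dwell-time and exponential convergence. Their motivation is that event times chosen by feedback should use resources better than a schedule chosen in advance. Observer-based event-triggering for general infinite-dimensional linear systems is studied by \citet{BBELL26}. The cited results on the Stefan problem give sufficient conditions for particular designs, and they assume exact measurements. They do not say what can be achieved when a measurement error may cause a permanent overshoot, how many events are needed, or whether event-triggering can outperform the best schedule.

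This paper answers these three questions, asymptotically in time, for the plant of \citet{RD22a} with white noise added to both measurements. The physical parameters are known and the initial state is not. Let $s_r-s(t)$ be the interface error, $\sigma$ the intensity of the position noise, and $N(t)$ the number of events up to time $t$. Define
\begin{equation}\label{defC}
\varphi(t)=\sigma\sqrt{\frac{2\ln\ln t}{t}},\qquad
C=\limsup_{t\to\infty}\frac{s_r-s(t)}{\varphi(t)},\qquad
g(r)=\frac{2(1+\sqrt r+r)^{3/2}}{3\sqrt3\,(\sqrt r+r)}.
\end{equation}
The results are as follows.
\begin{enumerate}
\item The infimum of the attainable values of $C$ is $2$. In particular, exponential convergence is lost at every positive noise level.
\item With asymptotically at most $\log_r t$ events, $r>1$, the infimum is $1+g(r)$. A scalar observer that ignores the velocity is enough to approach it.
\item A controller that fixes each sampling time no later than the preceding one has $C\geq2\sqrt r>1+g(r)$. To reach $C\le2+\varepsilon$, it needs on the order of $\varepsilon^{-1}\ln t$ events, whereas an event-trigger needs on the order of $\varepsilon^{-1/2}\ln t$.
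\item For an error $t^{-p+o(1)}$ with $0<p<1/2$, the optimal number of events is asymptotic to $\ln\ln t/\ln\frac1{2p}$. For the controllers in item 3 it is exactly twice as large.
\end{enumerate}
Our controllers succeed with probability at least $1-\delta$, for any chosen $\delta\in(0,1)$, from every initial state whose energy is below that of the setpoint. The lower bounds hold for all nonnegative ZOH controllers, for almost every initial energy, and almost surely on the event of convergence. Neither $\delta$ nor the exceptional set of energies can be removed.

Several ideas are borrowed. Confidence bounds of iterated-logarithm width that hold at all times are due to \citet{DR67}; see also \citet{HRMS21}. That such a width is unavoidable in sequential testing goes back to \citet{F64}. \citet{A77} modifies stochastic approximation so that it approaches a root from below. Doubly logarithmic numbers of stages are familiar from batched bandit problems \citep{PRCS16}, and \citet{AB02} compare event-based and periodic sampling exactly for a scalar diffusion. The contributions here are the reduction of the nonlinear free boundary problem to an integrator by an equivalent change of measure on the infinite horizon, and the sharp relations between accuracy and events for an irreversible ZOH input. To our knowledge, these relations are new even for the integrator.

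Section 2 describes the plant, the measurements, and the admissible controllers. Section 3 introduces the observer and the reduction to an integrator. Section 4 contains the event-triggered designs and the main results. Section 5 gives numerical values and discusses the scope of the results, and Section 6 concludes.

\textit{Notation:} A unit of time is fixed, and $\varphi(t)$ is used for $t\geq3$. Note that $\varphi(xt)/\varphi(t)\to x^{-1/2}$ as $t\to\infty$, locally uniformly in $x>0$. The upper density of $A\subset\mathbb N$ is $\limsup_n n^{-1}\#(A\cap[1,n])$. The upper logarithmic density of a measurable set $A\subset[1,\infty)$ is $\limsup_{t}(\ln t)^{-1}\int_{A\cap[1,t]}dx/x$. We omit the word ``upper'' when the value is zero. We write $x_+=\max\{x,0\}$.

\section{Description of the One-phase Stefan Problem with Noisy Measurements}

A material of length $L$ is liquid on $[0,s(t)]$ and is solid, at the melting temperature $T_m$, on $[s(t),L]$. The liquid temperature $T$ and the interface position $s$ obey
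\begin{align}
T_t(x,t)&=\alpha T_{xx}(x,t),\qquad 0<x<s(t),\label{p1}\\
-kT_x(0,t)&=q(t),\qquad T(s(t),t)=T_m,\label{p2}\\
\dot s(t)&=-\beta T_x(s(t),t),\label{p3}
\end{align}
with $T(\cdot,0)=T_0$ and $s(0)=s_0$. Here $\alpha,\beta,k>0$ are physical constants and $q\geq0$ is the applied heat flux. The model is valid while $T\geq T_m$ and $0<s<L$. The setpoint is $s_r\in(0,L)$.

\begin{ass}\label{ass1}
The initial state satisfies $s_0>0$, $T_0\in C^1[0,s_0]$, $T_0\geq T_m$, $T_0(s_0)=T_m$, and
\begin{equation}\label{theta}
\theta:=s_r-s_0-\frac\beta\alpha\int_0^{s_0}\big(T_0(x)-T_m\big)dx>0.
\end{equation}
\end{ass}

We call $\theta\in(0,s_r)$ the \textit{deficit}. It is the energy of the setpoint minus the initial energy, in units of length. Assumption \ref{ass1} is in force throughout, and no other bound on the initial state is assumed to be known. We use the following well-posedness result \citep{CP71,KKK21}.

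\begin{lem}\label{wp}
If $q$ is nonnegative, locally bounded, and piecewise continuous, then \eqref{p1}-\eqref{p3} has a unique classical solution for all $t\geq0$, and $T\geq T_m$ and $\dot s\geq0$.
\end{lem}

In Lemma \ref{wp} the equations are simply continued if $s$ passes $L$. This can happen only after an overshoot, so the convention has no bearing on convergent trajectories.

Set $u=\frac\beta\alpha(T-T_m)$ and $v=\frac\beta kq$. Then $u_t=\alpha u_{xx}$, $-\alpha u_x(0,t)=v(t)$, and $\dot s=-\alpha u_x(s,t)$. The heat stored in the liquid, the delivered heat, and the remaining deficit are
\begin{equation}
h(t)=\int_0^{s(t)}u(x,t)dx,\qquad Q(t)=\int_0^tv(t')dt',\qquad D(t)=\theta-Q(t).
\end{equation}

\begin{lem}\label{pde}
Let $Q(\infty)\leq s_r$, and put $B=4s_r^3/(3\alpha)$. Then
\begin{gather}
s_r-s(t)=D(t)+h(t),\qquad \int_0^\infty h(t)dt\leq B,\label{energy}\\
D(t)\leq s_r-s(t)\leq D(t')+\frac{B}{t-t'},\qquad 0\leq t'<t.\label{sandwich}
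\end{gather}
Moreover, there is a constant $K$, depending on the initial state but not on the input, such that
\begin{equation}\label{L2}
\int_0^\infty\big(h^2(t)+\dot s^2(t)\big)dt\leq K.
\end{equation}
\end{lem}

\textit{Proof:} Integration by parts gives
\[
\frac{d}{dt}(s+h)=v,\qquad \frac d{dt}\Big(\int_0^sx^2u\,dx+\frac{s^3}3\Big)=2\alpha h.
\]
The first identity yields the equality in \eqref{energy} and the bound $s+h\leq2s_r$. The second yields
\[
2\alpha\int_0^th\leq s^2(t)h(t)+\frac{s^3(t)}3\leq\frac{(s(t)+h(t))^3}{3}\leq 2\alpha B.
\]
The left inequality in \eqref{sandwich} follows from $h\geq0$. For the right one, average $s_r-s=D+h$ over $[t',t]$ and use that $s_r-s$ and $D$ are nonincreasing.

It remains to bound $\dot s$. Let $u_0=u(\cdot,0)$. Comparison with the solution on the half-line gives
\[
u(x,t)\leq\max u_0+\int_0^t\frac{v(t')}{\sqrt{\pi\alpha(t-t')}}\exp\Big(-\frac{x^2}{4\alpha(t-t')}\Big)dt'.
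\]
The kernel is at most $1/(2x)$, so $u(s_0/2,t)\leq U:=\max u_0+s_r/s_0$. Let $M=\max\{2U/s_0,\max|u_0'|\}$. Since $\dot s\geq0$, the function $M(s(t)-x)$ is a supersolution on $s_0/2<x<s(t)$. It dominates $u$ on the parabolic boundary, and hence everywhere in this region. Both functions vanish at $x=s(t)$, so $\dot s\leq\alpha M$. Thus \eqref{L2} holds with $K=2s_r(B+\alpha M)$. \hfill$\square$

\medskip
The control objective is the event
\[
\mathcal R=\{s(t)\to s_r\text{ and }h(t)\to0\text{ as }t\to\infty\}.
\]
On $\mathcal R$ we have $s(t)\leq s_r<L$ for all $t$, so there is no overshoot and the model remains valid. By \eqref{energy} and by \eqref{sandwich} with $t'=t-t^{3/4}$,
\begin{equation}\label{CD}
\mathcal R=\{Q(\infty)=\theta\},\qquad\text{and}\qquad C=\limsup_{t\to\infty}\frac{D(t)}{\varphi(t)}\quad\text{on }\mathcal R.
\end{equation}

The position and the velocity of the interface are measured in white noise. The integrated measurements are
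\begin{equation}\label{meas}
Y(t)=\int_0^ts(t')dt'+\sigma W(t),\qquad Z(t)=\int_0^t\dot s(t')dt'+\sigma_1W_1(t),
\end{equation}
where $\sigma,\sigma_1>0$ and $W,W_1$ are independent standard Brownian motions. We call $(Y,Z)$ the \textit{record}, and we write $(\mathcal F_t)$ for the natural filtration on the space of continuous records.

\begin{dfn}\label{ctrl}
A \textit{controller} consists of stopping times $0=t_0<t_1<\cdots$ of $(\mathcal F_t)$, called event times, and $\mathcal F_{t_j}$-measurable values $v_j\geq0$. The input is $q=kv_j/\beta$ on $[t_j,t_{j+1})$. If there are only finitely many events, the remaining $t_j$ equal $\infty$. For every record, we require that $t_j\to\infty$ and $Q(\infty)\leq s_r$. We set $N(t)=\#\{j:t_j\leq t\}$.

The controller is \textit{self-triggered} if each $t_{j+1}$ is $\mathcal F_{t_j}$-measurable. This includes \textit{sampled-data} controllers, whose times $t_j$ are deterministic.
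\end{dfn}

The requirement $Q(\infty)\leq s_r$ costs nothing. Any rule can be made to satisfy it by switching off for good when $Q$ reaches $s_r$, and this changes nothing on $\mathcal R$ because $\theta<s_r$. Note also that a sampled-data controller may use the entire record up to $t_j$ to compute $v_j$.

For given paths of $W$ and $W_1$, the closed-loop system has a unique solution, constructed from one event to the next by Lemma \ref{wp}. We write $\mathbb P$ for the law of its record.

\section{Observer Design and Reduction to an Integrator}

The observer estimates only the number $\theta$. It is the running average
\begin{equation}\label{obs}
\hat\theta(t)=s_r+\frac1t\Big(\int_0^tQ(t')dt'-Y(t)\Big).
\end{equation}
By \eqref{energy} and \eqref{meas}, its error is
\begin{equation}\label{obserr}
\hat\theta(t)-\theta=\frac1t\int_0^th(t')dt'-\frac{\sigma W(t)}t.
\end{equation}
Given $\tau_0>0$, $\gamma>1$, and $\delta\in(0,1)$, define for $n\geq0$
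\begin{equation}\label{wn}
\tau_n=\tau_0\gamma^n,\quad \hat\theta_n=\hat\theta(\tau_n),\quad
\delta_n=\frac{\delta}{3(n+2)\ln^2(n+2)},\quad
w_n=\sigma\sqrt{\frac{2\ln(1/\delta_n)}{\tau_n}}+\frac B{\tau_n}.
\end{equation}
Since $\ln(1/\delta_n)\sim\ln n\sim\ln\ln\tau_n$, we have
\begin{equation}\label{wasym}
w_n/\varphi(\tau_n)\to1,\qquad w_{n+1}/w_n\to\gamma^{-1/2}.
\end{equation}

\begin{lem}\label{conf}
Under any controller, the event $\mathcal G=\{|\hat\theta_n-\theta|\leq w_n\text{ for all }n\}$ has probability at least $1-\delta$. Almost surely, for every $\eta>0$, the sets
\[
\{n:\sigma|W(\tau_n)|>\eta\tau_n\varphi(\tau_n)\}\qquad\text{and}\qquad\{n:|\hat\theta_n-\theta|>\eta w_n\}
\]
have density zero.
\end{lem}

\textit{Proof:} The variables $\xi_n=W(\tau_n)/\sqrt{\tau_n}$ are standard normal, so $|\xi_n|>\sqrt{2\ln(1/\delta_n)}$ has probability at most $\delta_n$. Since $\sum_n\delta_n<\delta$, the first claim follows from \eqref{obserr} and \eqref{energy}.

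The Gaussian sequence $(\xi_n)$ has covariance $\gamma^{-|n-n'|/2}$, so it is stationary and ergodic. Hence, almost surely, for each integer $l$ the set $\{n:|\xi_n|>l\}$ has density at most $e^{-l^2/2}$. Since $\sqrt{\tau_n}\varphi(\tau_n)\to\infty$, the first set in the statement has density zero. The same follows for the second from \eqref{obserr}, \eqref{energy}, and \eqref{wasym}. \hfill$\square$

\medskip
Next, connect the same controller to the system
\begin{equation}\label{integ}
Y(t)=\int_0^t\big(s_r-\theta+Q(t')\big)dt'+\sigma W(t),\qquad Z(t)=\sigma_1W_1(t).
\end{equation}
In \eqref{integ} the plant is an integrator, and the velocity sensor returns only noise. Let $\bar{\mathbb P}_\theta$ be the law of this record. It is defined for every $\theta\in\mathbb R$.

\begin{lem}\label{equiv}
For every controller and every initial state with deficit $\theta$, the laws $\mathbb P$ and $\bar{\mathbb P}_\theta$ of the entire record on $[0,\infty)$ have the same null sets.
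\end{lem}

\textit{Proof:} Fix the initial state. Each record determines an input, and hence a solution of \eqref{p1}-\eqref{p3}. Thus $h$ and $\dot s$ are nonanticipating functionals of the record, and they satisfy \eqref{L2} for every record.

Under $\bar{\mathbb P}_\theta$, the processes $W,W_1$ defined by \eqref{integ} are independent Brownian motions. By \eqref{L2}, Novikov's condition holds on $[0,\infty)$ for the drift $(-h/\sigma,\dot s/\sigma_1)$. The associated exponential martingale is therefore uniformly integrable, and its limit is positive. By Girsanov's theorem \citep{KS91}, there is a law equivalent to $\bar{\mathbb P}_\theta$ under which
\[
W(t)+\frac1\sigma\int_0^th,\qquad W_1(t)-\frac1{\sigma_1}\int_0^t\dot s
\]
are independent Brownian motions. By \eqref{energy}, the record satisfies \eqref{meas} with these two noises. Since the closed-loop record is uniquely determined by the noises, the new law is $\mathbb P$. \hfill$\square$

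\medskip
Thus almost sure properties of the record depend on the initial state only through $\theta$. The following consequence explains why the position sensor and the tolerance $\delta$ are needed.

\begin{cor}\label{nogo}
(i) If a controller has $\mathbb P(\mathcal R)>0$ for some initial state, then it has $\mathbb P(\mathcal R)<1$ for every initial state with a smaller deficit.

(ii) If a controller uses only $Z$, then $\mathbb P(\mathcal R)=0$ unless $\theta$ belongs to a countable set determined by the controller.
\end{cor}

\textit{Proof:} (i) Let the deficits be $\theta_1<\theta_2$. By \eqref{CD} and Lemma \ref{equiv}, $\bar{\mathbb P}_{\theta_2}(Q(t)>\theta_1)>0$ for some finite $t$. The laws $\bar{\mathbb P}_{\theta_1}$ and $\bar{\mathbb P}_{\theta_2}$ are equivalent on $\mathcal F_t$, because their drifts differ by a constant. By Lemma \ref{equiv} again, $Q(t)>\theta_1$ has positive probability for any state with deficit $\theta_1$, and this event excludes $\mathcal R$.

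(ii) The law of $Q(\infty)$ under $\bar{\mathbb P}_\theta$ does not depend on $\theta$, and it has at most countably many atoms. Apply \eqref{CD} and Lemma \ref{equiv}. \hfill$\square$

\section{Optimal Observer-based Event-triggered Boundary Control}

We first explain where $g$ comes from. For $r>1$, let
\[
\ell_r(x)=\frac{1+\sqrt r+r-x}{\sqrt r+r}
\]
be the chord of the convex function $x^{-1/2}$ over $[1,r]$. Differentiation shows that
\begin{equation}\label{chord}
1\leq\sqrt x\,\ell_r(x)\leq g(r)\quad\text{on }[1,r],\qquad
\sqrt{x_r}\,\ell_r(x_r)=g(r)\quad\text{at }x_r=\frac{1+\sqrt r+r}3.
\end{equation}
In particular, $1<g(r)\leq\sqrt r$. We will see that, for most times, $D$ has to lie roughly between $\varphi$ and $(C-1)\varphi$. Under ZOH, the graph of $D$ is a polygon. The longest segments in this corridor are chords of its lower edge that touch its upper edge. The design below follows such chords and leaves them only when the observer requires it.

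\begin{dfn}\label{design}
Let $r>1$, an integer $m\geq1$, $\tau_0>0$, and $\delta\in(0,1)$ be design parameters, and use \eqref{wn} with $\gamma=r^{1/m}$. The heater is off on $[0,\tau_0)$, and $Q_0=0$. The strategy has three components.
\begin{enumerate}
\item The plan: Set $R_0=0$ and
\begin{equation}\label{plan}
R_{im}=\hat\theta_{(i-1)m}-\gamma^2w_{im},\qquad i\geq1.
\end{equation}
For $im<n<(i+1)m$, define $R_n$ by interpolating between $R_{im}$ and $R_{(i+1)m}$, linearly in $\tau_n$. Then $R_{n+1}$ is known at time $\tau_n$.
\item The control action: At time $\tau_n$, let $\Pi_n$ be the nearest-point projection onto
\[
I_n=\big[\hat\theta_n-\gamma^2g(r)w_n,\ \hat\theta_n-\gamma w_n\big],
\]
and set
\begin{equation}\label{law}
Q_{n+1}=\min\big\{s_r,\max\{Q_n,\Pi_nR_{n+1}\}\big\},\qquad
v(t)=\frac{Q_{n+1}-Q_n}{\tau_{n+1}-\tau_n}\quad\text{on }[\tau_n,\tau_{n+1}).
\end{equation}
\item The event-trigger: An event occurs at $\tau_n$ if and only if the value of $v$ in \eqref{law} differs from the one being held.
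\end{enumerate}
\end{dfn}

\subsection{Avoidance of Zeno Behavior and Convergence}

\begin{thme}\label{upper}
Under the controller in Definition \ref{design}, all dwell-times are at least $\tau_0\min\{1,\gamma-1\}$. For every initial state satisfying Assumption \ref{ass1}, the following hold together with probability at least $1-\delta$. The event $\mathcal R$ occurs,
\begin{equation}\label{finite}
0<s_r-s(t)\leq\big(1+\gamma^2g(r)\big)w_n+\frac B{t-\tau_{n+1}}\qquad\text{for all }n\geq0,\ t>\tau_{n+1},
\end{equation}
and
\begin{equation}\label{ach}
C\leq\gamma\big(1+\gamma^2g(r)\big),\qquad\limsup_{t\to\infty}\frac{N(t)}{\ln t}\leq\frac1{\ln r}.
\end{equation}
For fixed $r$, the bound on $C$ tends to $1+g(r)$ as $m\to\infty$.
\end{thme}

\textit{Proof:} Events occur only at $0$ and at the times $\tau_n$, which gives the dwell-time bound.

We work on the event $\mathcal G$ of Lemma \ref{conf}. Every point of $I_n$ lies between $\theta-(1+\gamma^2g(r))w_n$ and $\theta-(\gamma-1)w_n$. Hence the cap $s_r$ in \eqref{law} is never active. Since $Q(\tau_n)=Q_n$, we obtain
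\begin{equation}\label{Dn}
\min\Big\{\theta,(\gamma-1)\min_{l\leq n}w_l\Big\}\leq D(\tau_{n+1})\leq\big(1+\gamma^2g(r)\big)w_n.
\end{equation}
Therefore the nonincreasing function $D$ is positive and tends to zero. So $\mathcal R$ occurs, and \eqref{finite} follows from \eqref{sandwich}. For $\tau_{n+1}\leq t\leq\tau_{n+2}$, we have $w_n\leq(\gamma+o(1))\varphi(t)$ by \eqref{wasym}. Together with \eqref{CD} and \eqref{Dn}, this gives the bound on $C$.

We now count the events. Choose an integer $J\geq1$ with $(\gamma-1)r^{J/2}>2\gamma^2$, and let $\eta>0$ be small, depending only on $r$ and $m$. Call an index $i$ \textit{calm} if
\[
|\hat\theta_n-\theta|\leq\eta w_n\qquad\text{for }(i-J-1)m\leq n\leq(i+1)m.
\]
By Lemma \ref{conf}, the indices that are not calm almost surely have density zero.

Let $i$ be large and calm, and let $(i-J)m\leq n\leq(i+1)m$. From \eqref{plan}, \eqref{wasym}, and \eqref{chord},
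\begin{equation}\label{Rn}
\theta-R_n=\big(\gamma^2g_n+O(\eta)+o(1)\big)w_n,
\end{equation}
where $1\leq g_n\leq g(r)$, and $g_n=1$ when $m$ divides $n$. The constant in $O(\eta)$ depends only on $r$, and $o(1)$ refers to $i\to\infty$. It follows that
\[
\hat\theta_{n-1}-R_n=\big(\gamma^{3/2}g_n+O(\eta)+o(1)\big)w_{n-1}.
\]
Since $\gamma<\gamma^{3/2}\leq\gamma^{3/2}g_n\leq\gamma^{3/2}g(r)<\gamma^2g(r)$, we have $R_n\in I_{n-1}$ for small $\eta$. Also, for $i-J\leq l\leq i$,
\[
R_{(l+1)m}-R_{lm}=\big(\gamma^2(1-r^{-1/2})+O(\eta)+o(1)\big)w_{lm}>0.
\]
So the plan increases over this range, and \eqref{law} gives
\begin{equation}\label{Qmax}
Q_n=\max\{Q_{(i-J)m},R_n\},\qquad(i-J)m<n\leq(i+1)m.
\end{equation}
By \eqref{wasym}, $\min_{l\leq n}w_l=w_n$ for large $n$. The left side of \eqref{Dn}, the choice of $J$, and \eqref{Rn} then show that
\[
\theta-Q_{(i-J)m}>2\gamma^2w_{im}>\theta-R_{im}.
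\]
With \eqref{Qmax}, this gives $Q_n=R_n$ for $im\leq n\leq(i+1)m$.

Hence the input is constant on $[\tau_0r^i,\tau_0r^{i+1})$, and this interval contains at most one event. For any other $i$, it contains at most $m$ events. Therefore $N(\tau_0r^i)\leq i+o(i)$, which completes the proof of \eqref{ach}. \hfill$\square$

\subsection{Optimality}

To prove lower bounds, we fix a controller and draw $\theta$ at random in the integrator system \eqref{integ}. Let $\theta$ be normal with mean $0$ and variance $\sigma^2$, independent of $(W,W_1)$. We call this the \textit{randomized system}. Suppose a measurable property of $\theta$ and the record holds almost surely in the randomized system. By Fubini's theorem, it holds $\bar{\mathbb P}_\theta$-almost surely for all $\theta$ outside a Lebesgue null set. By Lemma \ref{equiv}, it then holds $\mathbb P$-almost surely for \textit{every} initial state whose deficit is outside that set.

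In the randomized system, \eqref{obs} gives $t\hat\theta(t)=\theta t-\sigma W(t)$. This process and $Z$ generate $(\mathcal F_t)$, because $Y$ can be recovered from them one event at a time. Put
\begin{equation}\label{post}
\mu(t)=\frac{t\hat\theta(t)}{t+1},\qquad e(t)=\theta-\mu(t)=\frac{\theta+\sigma W(t)}{t+1}.
\end{equation}
The variable $e(t)$ is uncorrelated with $\theta t'-\sigma W(t')$ for all $t'\leq t$. Therefore $e(t)$ is independent of $\mathcal F_t$, and it is centered normal with variance $\sigma^2/(t+1)$. For $t<t'$, the difference $e(t)-e(t')=\mu(t')-\mu(t)$ is $\mathcal F_{t'}$-measurable and independent of $\mathcal F_t$. It is centered normal with variance $\sigma^2/(t+1)-\sigma^2/(t'+1)$.

The next lemma says that the extreme errors allowed by the law of the iterated logarithm occur along every adaptively chosen set of times of positive density.

\begin{lem}\label{lil}
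In the randomized system, let $\gamma>1$, $\tau_n=\gamma^n$, $A_n\in\mathcal F_{\tau_n}$, and $\varepsilon\in(0,1)$. Almost surely, if $\{n:A_n\text{ occurs}\}$ has positive upper density, then for each choice of sign the event
\[
A_n\cap\{\pm e(\tau_n)>(1-\varepsilon)\varphi(\tau_n)\}
\]
occurs for infinitely many $n$.
\end{lem}

\textit{Proof:} Choose an integer $b$ so large that $\Lambda=\gamma^b$ satisfies
\[
3\Lambda^{-1/2}<\frac\varepsilon2,\qquad \kappa:=\frac{(1-\varepsilon/2)^2}{1-1/\Lambda}<1.
\]
Fix the sign, and let $E_n=\{\pm(e(\tau_n)-e(\tau_{n+b}))>(1-\varepsilon/2)\varphi(\tau_n)\}$. This event belongs to $\mathcal F_{\tau_{n+b}}$ and is independent of $\mathcal F_{\tau_n}$. By the Gaussian tail asymptotics, its probability is $n^{-\kappa+o(1)}$, which exceeds $1/n$ for large $n$.

The sum of $1/n$ over a set of positive upper density diverges. Hence the conditional probabilities of $A_n\cap E_n$ given $\mathcal F_{\tau_n}$ have a divergent sum along at least one residue class modulo $b$. L\'evy's extension of the Borel-Cantelli lemma \citep[Theorem 12.15]{W91} states that adapted events almost surely occur infinitely often on the set where their one-step conditional probabilities have a divergent sum. Applying it to each residue class, we find that $A_n\cap E_n$ occurs infinitely often.

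Finally, \eqref{post} and the law of the iterated logarithm for $W$ give, for large $n$,
\[
|e(\tau_{n+b})|\leq2\varphi(\tau_{n+b})\leq3\Lambda^{-1/2}\varphi(\tau_n)<\frac\varepsilon2\varphi(\tau_n).
\]
For such $n$, $E_n$ implies $\pm e(\tau_n)>(1-\varepsilon)\varphi(\tau_n)$. \hfill$\square$

\begin{thme}\label{lower}
Fix any controller in the sense of Definition \ref{ctrl}. There is a Lebesgue null set $\mathcal N\subset(0,s_r)$ such that, for every initial state satisfying Assumption \ref{ass1} with $\theta\notin\mathcal N$, the following hold almost surely on $\mathcal R$.
\begin{enumerate}
\item[(i)] $C\geq2$.
\item[(ii)] If $r>1$ and $\liminf_{t\to\infty}N(t)/\ln t\leq1/\ln r$, then $C\geq1+g(r)$.
\item[(iii)] If the condition in (ii) holds and the controller is self-triggered, then $C\geq2\sqrt r$.
\end{enumerate}
\end{thme}

\textit{Proof:} By \eqref{CD}, the assertions can be expressed through $\theta$ and the record alone. It therefore suffices to prove them in the randomized system, with $\mathcal R$ and $C$ defined by \eqref{CD}. We apply Lemmas \ref{conf} and \ref{lil} only with rational parameters, so that all their conclusions hold outside one null set. Consider an outcome in $\mathcal R$ outside this set, with $C<\infty$. Then $D\geq0$ at all times.

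\textit{Step 1: The corridor.} Take rational $c>C$, $\gamma>1$, and $\varepsilon\in(0,1)$, and let $\tau_n=\gamma^n$. The process $\mu-Q=D-e$ is adapted. Consider the two sets of indices $n$ at which, respectively,
\[
\mu(\tau_n)-Q(\tau_n)<(1-\varepsilon)\varphi(\tau_n),\qquad
\mu(\tau_n)-Q(\tau_n)>(c-1+\varepsilon)\varphi(\tau_n).
\]
If the first had positive upper density, Lemma \ref{lil} with the minus sign would give $D(\tau_n)<0$ for some $n$. If the second had positive upper density, Lemma \ref{lil} with the plus sign would give $D(\tau_n)>c\varphi(\tau_n)$ infinitely often. Both are impossible, so both sets have density zero. By \eqref{post} and the assertion about $W$ in Lemma \ref{conf}, so does $\{n:|e(\tau_n)|>\varepsilon\varphi(\tau_n)\}$. Hence
\[
1-2\varepsilon\leq\frac{D(\tau_n)}{\varphi(\tau_n)}\leq c-1+2\varepsilon
\]
outside a set of density zero. Letting $\varepsilon\downarrow0$ and $c\downarrow C$ proves (i).

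Since $D$ is monotone, bounds at both ends of $[\tau_n,\tau_{n+1}]$ extend to the whole interval, up to a factor $\gamma^{1/2}+o(1)$. As $\gamma$ may be arbitrarily close to $1$, we conclude that, for every $\varepsilon>0$, the set
\[
\mathcal B_\varepsilon=\big\{t\geq3:D(t)/\varphi(t)\notin[1-\varepsilon,\,C-1+\varepsilon]\big\}
\]
has logarithmic density zero.

\textit{Step 2: Long holding intervals.} Assume the condition in (ii). For $1<\rho<r$, let $\mathcal S_\rho$ be the set of $t\geq1$ such that $(t,\rho t]$ contains no event. Its complement is covered by the intervals $[t_j/\rho,t_j)$, $j\geq1$. So the part of the complement in $[1,t]$ has $dx/x$-measure at most $N(\rho t)\ln\rho$. Consequently, $\mathcal S_\rho$ has upper logarithmic density at least $1-\ln\rho/\ln r>0$.

\textit{Step 3: Proof of (ii).} Dilates of $\mathcal B_\varepsilon$ also have logarithmic density zero. By Step 2, there are arbitrarily large $t\in\mathcal S_\rho$ for which none of $t$, $x_\rho t$, $\rho t$ belongs to $\mathcal B_\varepsilon$. For such $t$, the function $D$ is affine on $[t,\rho t]$ and is at least $(1-\varepsilon)\varphi$ at both ends. By \eqref{chord},
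\[
(C-1+\varepsilon)\varphi(x_\rho t)\geq D(x_\rho t)\geq\big(1-\varepsilon-o(1)\big)\ell_\rho(x_\rho)\varphi(t)
=\big(1-\varepsilon-o(1)\big)g(\rho)\varphi(x_\rho t).
\]
Let $t\to\infty$, then $\varepsilon\downarrow0$, and then $\rho\uparrow r$.

\textit{Step 4: Proof of (iii).} Let $t^+$ be the first event time strictly after $t$, possibly $\infty$, and put $Q^+(t)=Q(t^+)$. For a self-triggered controller, $t^+$ and $Q^+(t)$ are $\mathcal F_t$-measurable. On $\mathcal R$, we have $Q^+\leq\theta$. The first argument of Step 1, with $Q^+$ in place of $Q$, shows that
\begin{equation}\label{commit}
\mu(\tau_n)-Q^+(\tau_n)\geq(1-\varepsilon)\varphi(\tau_n)
\end{equation}
outside a set of density zero.

Take rational $\rho,\gamma>1$ with $\gamma\rho<r$. If $t\in\mathcal S_{\gamma\rho}$ and $\tau_{n-1}<t\leq\tau_n$, then $\tau_n^+>\rho\tau_n$. By Step 2, the indices with $\tau_n^+>\rho\tau_n$ have positive upper density. Let $A_n\in\mathcal F_{\tau_n}$ be the event that both this inequality and \eqref{commit} hold. Lemma \ref{lil} with the plus sign gives infinitely many $n$ with
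\[
D(\rho\tau_n)\geq\theta-Q^+(\tau_n)=e(\tau_n)+\mu(\tau_n)-Q^+(\tau_n)\geq2(1-\varepsilon)\varphi(\tau_n).
\]
Hence $C\geq2(1-\varepsilon)\sqrt\rho$. Let $\varepsilon\downarrow0$ and $\rho\uparrow r$. \hfill$\square$

\subsection{Slower Convergence with Doubly Logarithmically Many Events}

By Theorem \ref{lower}, a finite $C$ requires at least a constant times $\ln t$ events. Far fewer suffice if the exponent $1/2$ is lowered. For $0<p<1/2$, define
\[
\mathcal R_p=\mathcal R\cap\big\{s_r-s(t)\leq t^{-p+o(1)}\text{ as }t\to\infty\big\},\qquad a=\frac1{2p}>1.
\]

\begin{thme}\label{slow}
Let $0<p<1/2$.
\begin{enumerate}
\item[(i)] For each $\delta\in(0,1)$ there is a controller, using only $Y$, with the following property. For every initial state satisfying Assumption \ref{ass1}, with probability at least $1-\delta$, the event $\mathcal R_p$ occurs, all dwell-times are at least $1$, and $N(t)/\ln\ln t\to1/\ln a$. There is also a sampled-data controller with the same property, with the limit $2/\ln a$.
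\item[(ii)] For every controller there is a Lebesgue null set of deficits outside which, for every initial state satisfying Assumption \ref{ass1},
\[
\liminf_{t\to\infty}\frac{N(t)}{\ln\ln t}\geq\frac1{\ln a}\qquad\text{almost surely on }\mathcal R_p.
\]
For a self-triggered controller, the bound is $2/\ln a$.
\end{enumerate}
\end{thme}

\textit{Proof:} By \eqref{CD} and by \eqref{sandwich} with $t'=t/2$, the event $\mathcal R_p$ occurs exactly when $0\leq D(t)\leq t^{-p+o(1)}$.

(i) Use \eqref{wn} with $\tau_0=1$ and $\gamma=2$. Set $\bar\theta(t)=\hat\theta_n$ and $w(t)=w_n$ on $[\tau_n,\tau_{n+1})$. Then $w(t)=t^{-1/2+o(1)}$, and $|\bar\theta-\theta|\leq w$ on $\mathcal G$. By \eqref{wasym}, there is $t_*\geq1$ such that, on $[t_*,\infty)$, $w$ is nonincreasing and $w(t+t^a)\leq w(t)/2$. Put $v_0=0$ and $t_1=\inf\{t\geq t_*:\bar\theta(t)\geq2w(t)\}$. For $j\geq1$, let
\begin{equation}\label{slowrule}
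v_j=\frac{w(t_j)}{2t_j^a},\qquad
t_{j+1}=\inf\big\{t\geq t_j+t_j^a:\ \bar\theta(t)-Q(t)\leq2w(t)\big\}.
\end{equation}
The heater is switched off for good if $Q$ reaches $s_r$.

On $\mathcal G$, the time $t_1$ is finite and $D(t_1)=\theta\geq w(t_1)$. Suppose that $D(t_j)\geq w(t_j)$. Then
\[
D(t_j+t_j^a)\geq w(t_j)/2\geq w(t_j+t_j^a).
\]
From that time until $t_{j+1}$, the rule \eqref{slowrule} ensures $D\geq\bar\theta-Q-w>w$. Since $v_j>0$, it follows that $t_{j+1}$ is finite. Since $D$ is continuous and $w$ is nonincreasing, $D(t_{j+1})\geq w(t_{j+1})$. The triggering inequality holds at $t_{j+1}$ by right-continuity, so $D(t_{j+1})\leq3w(t_{j+1})$.

By induction, $D$ stays positive, and for $j\geq2$,
\[
t_j^a\leq t_{j+1}-t_j\leq D(t_j)/v_j\leq6t_j^a.
\]
Hence $\ln t_{j+1}/\ln t_j\to a$, which gives the limit of $N(t)/\ln\ln t$. On $[t_j,t_{j+1}]$ we have $D\leq3w(t_j)=t_{j+1}^{-p+o(1)}$, so $\mathcal R_p$ occurs.

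For the sampled-data controller, take $\zeta_0>1$ with $\zeta_0^a\geq\zeta_0+2$, and let $\zeta_{i+1}=\zeta_i^a$. Apply
\[
v=\big(\min\{s_r,\bar\theta(\zeta_i)-w(\zeta_i)\}-Q(\zeta_i)\big)_+\quad\text{on }[\zeta_i,\zeta_i+1),
\]
and $v=0$ at all other times. There are two events for each $i$. On $\mathcal G$, we have $0\leq D(t)\leq2w(\zeta_i)=\zeta_{i+1}^{-p+o(1)}$ for $\zeta_i+1\leq t\leq\zeta_{i+1}+1$. This proves (i).

(ii) We work in the randomized system. Let $\tilde Q$ be any adapted nondecreasing process with $\tilde Q\leq\theta$ on $\mathcal R$. Given $\mathcal F_t$, the variable $\theta$ has a density bounded by $\sqrt{t+1}/\sigma$. So, for $\varepsilon>0$, the probability that $|\theta-\tilde Q(2^n)|\leq2^{-n(1/2+\varepsilon)}$ is $O(2^{-n\varepsilon})$. The Borel-Cantelli lemma and monotonicity give
\begin{equation}\label{floor}
\theta-\tilde Q(t)\geq t^{-1/2-o(1)}\qquad\text{almost surely on }\mathcal R.
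\end{equation}

Take $\tilde Q=Q$. On $\mathcal R_p$, the function $D$ is then positive and tends to zero. It is therefore not eventually affine, and there are infinitely many events. Since $D$ is affine and nonnegative on $[t_j,t_{j+1}]$,
\begin{equation}\label{mid}
D(t_j)\leq2D\Big(\frac{t_j+t_{j+1}}2\Big)\leq t_{j+1}^{-p+o(1)}.
\end{equation}
Together with \eqref{floor}, this gives $\ln t_{j+1}\leq(a+o(1))\ln t_j$. Hence $\ln\ln t_j\leq(\ln a+o(1))j$, which is the first bound.

For a self-triggered controller, we may also take $\tilde Q=Q^+$, as in Step 4 of the preceding proof. Then \eqref{floor} and \eqref{mid} give
\[
t_j^{-1/2-o(1)}\leq\theta-Q^+(t_j)=D(t_{j+1})\leq t_{j+2}^{-p+o(1)}.
\]
Hence $\ln t_{j+2}\leq(a+o(1))\ln t_j$, which is the second bound. \hfill$\square$

\begin{rmk}\textit{(Selection of the parameters in Definition \ref{design})}
To guarantee $C\leq c$ for a given $c>2$, choose $r>1$ with $1+g(r)<c$, and then $m$ with $r^{1/m}(1+r^{2/m}g(r))\leq c$. This is possible because $g(r)\to1$ as $r\downarrow1$. The parameters $\delta$ and $\tau_0$ affect the finite-time bound \eqref{finite}, but not the limits \eqref{ach}. The diffusivity enters the design only through $B$, so a positive lower bound on $\alpha$ suffices.
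\end{rmk}

\section{Numerical Values and Discussion}

Table \ref{tab} evaluates the constants in Theorems \ref{upper} and \ref{lower}. For example, suppose that $C\leq2.2$ is required, which is within ten percent of the limit $2$. An event-trigger with $r=4$ achieves this with about $1.66$ updates per decade of time. A sampled-data or self-triggered controller needs $r\leq1.21$, which means more than $12$ updates per decade.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
$r$ & Events per decade & Optimal constant $1+g(r)$ & Self-triggered lower bound $2\sqrt r$\\
\hline
2 & 3.32 & 2.046 & 2.828\\
4 & 1.66 & 2.188 & 4.000\\
10 & 1.00 & 2.559 & 6.325\\
100 & 0.50 & 5.092 & 20.000\\
\hline
\end{tabular}
\caption{Asymptotic accuracy for a given number of events, computed from \eqref{defC}.}\label{tab}
\end{table}

The advantage is unbounded near the optimal accuracy. Since $g(r)-1\sim\frac3{32}\ln^2r$ as $r\downarrow1$, the optimal long-run value of $N(t)/\ln t$ for $C\leq2+\varepsilon$ is asymptotic to $\sqrt{3/(32\varepsilon)}$. For self-triggered controllers it is at least $(1+o(1))/\varepsilon$. This order is attained on the fixed schedule $\tau_n=r^n$ by the rule $Q_{n+1}=\min\{s_r,\max\{Q_n,\hat\theta_n-w_n\}\}$, with $v$ as in \eqref{law}. Indeed, on $\mathcal G$ this rule gives $0\leq D(\tau_{n+1})\leq2w_n$, and hence $C\leq2r$. The best self-triggered constant thus lies between $2\sqrt r$ and $2r$. We have not determined it exactly.

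The null sets in Theorems \ref{lower} and \ref{slow} cannot be dropped, because a controller that delivers a fixed amount of heat in open loop is exact for one value of $\theta$. On the other hand, prior bounds on the initial temperature do not help, as long as they leave an interval of possible deficits. The optimality statements are asymptotic. The bound \eqref{finite} is valid in finite time, but the constant $B$ is crude, and no optimality is claimed for the transient.

\begin{rmk}\textit{(Melted volume in several dimensions)}
If the velocity sensor is absent, the proofs use the plant only through \eqref{energy}, the bounds $0\leq h\leq2s_r$, and the monotonicity of $s$. Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain with $|\Omega|>2s_r$. Consider the enthalpy formulation
\[
H_t=\alpha\Delta u,\qquad u=(H-1)_+,\qquad\alpha\partial_\nu u=v(t)b(x)\ \text{ on }\partial\Omega,
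\]
where $H_0=H(\cdot,0)$ and $b$ are bounded and nonnegative, and $\int_{\partial\Omega}b=1$. Put $s=\int_\Omega\min\{H,1\}$ and $h=\int_\Omega u$, and assume that $\theta=s_r-\int_\Omega H_0\in(0,s_r)$. We use the standard facts that there is a unique weak solution \citep{V96} and that its liquid fraction $\min\{H,1\}$ does not decrease in time.

The equality in \eqref{energy} is conservation of energy. The set $A=\{H(\cdot,t)<1\}$ has measure at least $|\Omega|-2s_r$, and $\int_0^tu$ vanishes on it. Let $\psi$ be the mean-zero solution of $-\Delta\psi=1-|\Omega|\mathbf 1_A/|A|$ with $\partial_\nu\psi=0$. It is bounded in terms of $\Omega$ and $s_r$. Testing the equation with $\psi$ gives
\[
\alpha\int_0^th=\int_\Omega\big(H_0-H(\cdot,t)\big)\psi+Q(t)\int_{\partial\Omega}b\psi\leq4s_r\sup|\psi|.
\]
So \eqref{energy} holds with another constant $B$. Theorems \ref{upper}-\ref{slow} therefore hold, with the same asymptotic constants, for regulation of the melted volume from its noisy measurement $Y$.
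\end{rmk}

\section{Conclusion}

We have determined the asymptotic limits of nonnegative ZOH boundary control of the one-phase Stefan problem with known parameters and interface measurements in white noise. For almost every initial energy, the best accuracy constant is $2$ with unrestricted events and $1+g(r)$ with $\log_rt$ events. A scalar observer and an event-trigger approach these values with any prescribed probability less than one, and the noisy velocity measurement cannot improve them. Choosing event times by feedback saves an unbounded factor in updates near the optimal accuracy, and exactly a factor of two at slower polynomial rates. The exact self-triggered constant, and the corresponding limits for the two-phase problem and for an unknown latent heat, are left for future work.

\end{document}
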